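# Hub labelings and tree covers for hitting times in arbitrary Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any irreducible Markov chain with $n$ states and maximum expected hitting time at most $\Phi$. We show that all of its hitting times are within a factor of $1+\epsilon$ of shortest-path distances in a directed graph with $O(\epsilon^{-3}n\log^{10}n\log\Phi)$ arcs. The graph has auxiliary vertices, and paths with two arcs suffice. When $\Phi$ is quasi-polynomial in $n$ and $\epsilon$ is fixed, this gives polylogarithmic-size labels, tree covers with polylogarithmically many bidirected trees, and polylogarithmic-time nearest neighbor queries for hitting times. No reversibility or sparsity is assumed, and the factor $\log\Phi$ cannot be removed. The construction takes polynomial time. For commute times in Eulerian directed graphs with quasi-polynomial weight ratio, we build the same kind of representation in near-linear time.

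## 1 Introduction

This paper answers the following question:

> Given a Markov chain, can the expected time $H(x,y)$ that it takes to reach $y$ from $x$ be approximated, for all pairs at once and with small relative error, by shortest paths in a sparse graph?

Fast algorithms for random walks often depend on the geometry of the walk. For example, Schild's almost-linear time spanning tree sampler [Sch18] builds sparse covers and finds approximate nearest neighbors in the effective resistance metric, which is the commute time $H(x,y)+H(y,x)$ up to scaling. Three lines of work bear on our question:

- **Euclidean embeddings.** Commute times are approximated by squared Euclidean distances in $O(\epsilon^{-2}\log n)$ dimensions, both in undirected graphs [SS08] and in directed ones [CKPPSV16, CKKPPRS18]. Combined with locality-sensitive hashing, this gives the $O(\log n)$-approximate nearest neighbors used in [Sch18].
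- **Resistance decompositions.** Undirected graphs can be cut into pieces with low effective resistance diameter [AALO18, Sch18, JSSTZ24, PSZZ26].
- **Hub labelings and tree covers.** Hub labelings [CHKZ03] with polylogarithmic size and distortion $1+\epsilon$ exist for planar digraphs with polynomially bounded weights [T04]. Small $(1+\epsilon)$-tree covers exist for low-dimensional Euclidean, doubling and planar metrics [ADMSS95, BFN19, CCLMST23]. General directed distances have neither, since they can encode an arbitrary bipartite graph.

The first two lines concern symmetric quantities and do not give relative approximations to hitting times. For instance, a leaf in an unweighted graph with $m$ edges hits its neighbor in one step, while their commute time is $2m$. We show that hitting times belong with the third line, whatever the underlying graph is.

**Definition 1.1 (Hub systems).** A *hub* $h$ consists of sources $A_h\subseteq V$, targets $B_h\subseteq V$, and lengths $a_h:A_h\to\mathbb R_{\ge0}$ and $b_h:B_h\to\mathbb R_{\ge0}$. A set of hubs is a *$(1+\epsilon)$-hub system* for $d:V\times V\to\mathbb R_{\ge0}$ if both of the following hold:

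- (Domination) $a_h(x)+b_h(y)\ge d(x,y)$ for all hubs $h$, all $x\in A_h$ and all $y\in B_h$.
- (Accuracy) For all $x\ne y$, some hub with $x\in A_h$ and $y\in B_h$ has $a_h(x)+b_h(y)\le(1+\epsilon)d(x,y)$.

Our main result is the following.

**Theorem 1.2.** *Consider an irreducible Markov chain with $n\ge2$ states whose hitting times are at most $\Phi$, where $\Phi\ge2$. For every $\epsilon\in(0,1)$, its hitting times have a $(1+\epsilon)$-hub system in which each state is a source of $O(\epsilon^{-3}\log^{10}n\log\Phi)$ hubs and a target of $O(\log^2n\log\Phi)$ hubs. For rational transition probabilities, the system can be computed in expected time polynomial in the input length and $1/\epsilon$.*

To our knowledge, no such representation appears in the literature, even for simple random walks on undirected graphs.

**Corollary 1.3.** *In the setting of Theorem 1.2, the following exist for some $s=(\epsilon^{-1}\log n\log\Phi)^{O(1)}$:*

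- *(Emulator) A weighted digraph that contains the states and has at most $ns$ arcs, in which the distance from $x$ to $y$ lies in $[H(x,y),(1+\epsilon)H(x,y)]$.*
- *(Tree cover) At most $s$ trees that contain the states, with a length for each direction of each edge, such that the minimum over the trees of the distance from $x$ to $y$ lies in the same interval.*
- *(Labels) An $s$-bit label for each state, such that the labels of $x$ and $y$ determine $H(x,y)$ within a factor of $1+\epsilon$.*
- *(Nearest neighbors) A data structure that maintains a set $S$ of states under insertions and deletions. Given $x$, it returns $(1+\epsilon)$-approximate minimizers of $H(x,y)$ and of $H(y,x)$ over $y\in S$. Each operation takes time at most $s$.*

### 1.1 Other contributions

The dependence on $\Phi$ is necessary for any representation at all.

**Proposition 1.4.** *For $n\ge 4$ and integers $k$ with $\log_2 n\le k\le n/2$, there is a family of $n$-state chains with $\log\Phi=O(k)$ for which storing 2-approximations to all hitting times requires $\Omega(nk)$ bits.*

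We do not know how to build the hub system of Theorem 1.2 in near-linear time. We can do so for commute times in *Eulerian* digraphs, where each vertex has equal weighted in-degree and out-degree.

**Theorem 1.5.** *Consider the random walk on a strongly connected Eulerian digraph with $n$ vertices, $m$ arcs and max-to-min weight ratio $\beta$. There is an $s=(\epsilon^{-1}\log(n\beta))^{O(1)}$ for which a $(1+\epsilon)$-hub system for its commute times, with each vertex in at most $s$ hubs, can be computed with high probability in time $ms$.*

## 2 Algorithm Overview

Fix a scale $r$ and consider the pairs with $H(x,y)\le r$. We first route each pair through a state $c$, losing a logarithmic factor. We then correct for that loss.

### 2.1 Finding a state to route through

A walk that reaches two targets quickly reaches one of them first, and must then reach the other one quickly.

**Key Idea 2.1 (Out-balls are ordered).** The states within hitting time $r$ of $x$ can be listed so that each one reaches every later one in expected time at most $4r$.

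Together with ball growing, this partitions the states into ordered lists, called *tracks*, so that each out-ball meets few tracks. We cut each track into dyadic *blocks* and route through the first state $c$ of a block.

### 2.2 Correcting the detour

The loss $H(x,c)+H(c,y)-H(x,y)$ is the normalized expected number of visits that the walk from $x$ makes to $y$ before it hits $c$.

**Key Idea 2.2 (One order for all sources).** A block can be reordered so that, for every relevant source, the loss is nearly constant on each of a small number of intervals.

For targets with large commute time to $c$, the loss is already nearly increasing along the track. For the other targets, we use random walks on Schur complements, that is, the chain watched on a subset of its states. We let each target take one step of such a walk and show that the expected sum of the squared changes in the loss is bounded independently of the number of targets. Repeating this on shrinking subsets produces a shallow random spanning tree, whose preorder is the desired order.

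Charging work to Schur complement conductances follows [Sch18]. Looking for one order that is simple for every member of a family comes from Welzl's spanning paths with low crossing number [W88]. The tree is built by random-mate contraction [MR85] and analyzed with the Rademacher–Menshov chaining argument. Tracks play the role of Thorup's separator dipaths [T04].

## 3 Preliminaries

**Hitting times.** The chain $(X_t)_{t\ge0}$ has state set $V$ and stationary distribution $\pi$. Let $\tau_y=\min\{t\ge0:X_t=y\}$ and $H(x,y)=\mathbf E_x[\tau_y]$. Then $H$ satisfies the directed triangle inequality, and $H(x,y)\ge1$ for $x\neq y$. Define
$$\mathrm{Out}(x,r)=\{y:H(x,y)\le r\},\qquad \mathrm{In}(y,r)=\{x:H(x,y)\le r\}.$$

**Green's functions.** Let
$$\Gamma_c(x,y)=\frac{1}{\pi(y)}\,\mathbf E_x\big[\#\{t<\tau_c:X_t=y\}\big].$$
For every irreducible chain [AF02, Lemma 2.9],
$$\Gamma_c(x,y)=H(x,c)+H(c,y)-H(x,y).\tag{1}$$
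In particular, $\Gamma_c(y,y)$ is the commute time between $c$ and $y$. For $y\ne c$, the strong Markov property gives $\Gamma_c(x,y)=\Pr_x[\tau_y<\tau_c]\,\Gamma_c(y,y)$. Counting only the visits to $y'$ from time $\tau_y$ onwards gives
$$\Gamma_c(x,y')\ge\Gamma_c(x,y)\,\frac{\Gamma_c(y,y')}{\Gamma_c(y,y)}.\tag{2}$$

**Schur complements.** For $U\subseteq V$, deleting the states outside $U$ from the trajectory yields an irreducible Markov chain on $U$. The restriction of $\pi$ to $U$ is a stationary measure for it [AF02, Chapter 2].

**Dyadic intervals.** The *dyadic intervals* of a list of at most $n$ items are the nodes of a balanced binary tree on the list. Each item is in $O(\log n)$ of them. Each interval of the list is a disjoint union of $O(\log n)$ of them.

The *oscillation* of a function on a set is its maximum minus its minimum there. "With high probability" means with probability at least $1-n^{-C}$ for any desired constant $C$.

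## 4 The Main Lemmas and the Proof of Theorem 1.2

Let $\ell=\lceil\log_2n\rceil$ and $K=16\ell$. The following two lemmas are proven in Sections 5 and 6 respectively.

**Lemma 4.1.** *For every $r>0$, the routine $\texttt{Tracks}(r)$ partitions $V$ into ordered lists with the following properties:*

- *(Forward closeness) If $y$ precedes $y'$ in a track, then $H(y,y')\le Kr$.*
- *(Overlap) For each $x$, the set $\mathrm{Out}(x,r)$ meets $O(\log^3n)$ tracks.*

**Lemma 4.2.** *Let $B$ be a list of states with first element $c$, in which $H(y,y')\le Kr$ whenever $y$ precedes $y'$. The routine $\texttt{Reorder}(B,r,\epsilon)$ returns a new order on $B$ with the following property. For every $x$ with $H(x,c)\le2Kr$, the new order splits into $O(\epsilon^{-3}\log^5n)$ intervals, on each of which $\Gamma_c(x,\cdot)$ has oscillation at most $\epsilon r$.*

Both routines take expected polynomial time. We may assume that $\Phi$ is the larger of $2$ and the maximum hitting time. The main algorithm is as follows.

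> **Algorithm $\texttt{HittingHubs}$.** For each $r=1,2,4,\dots,2^{\lceil\log_2\Phi\rceil}$:
>
> 1. Compute $\texttt{Tracks}(r)$. Call each dyadic interval of a track a *block*.
> 2. For each block $B$, with first element $c$, run $\texttt{Reorder}(B,r,\epsilon)$. For each dyadic interval $I$ of the new order, create a hub with target set $I$ and lengths
> $$b(y)=H(c,y)-\min_{y'\in I}H(c,y').$$
> 3. For each state $x$ and each track that meets $\mathrm{Out}(x,r)$, take the suffix that starts at the track's first state in $\mathrm{Out}(x,r)$. Split it into $O(\log n)$ blocks.
> 4. Split each of these blocks into the intervals that Lemma 4.2 gives for $x$, and split those into dyadic intervals $I$. Make $x$ a source of the hub of each such $I$, with length
> $$a(x)=\max_{y\in I}\big(H(x,y)-b(y)\big).$$

*Proof of Theorem 1.2.*

**Well-definedness.** Let $y_0$ be the first state of a suffix in Step 3. Every $c$ in the suffix has
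$$H(x,c)\le H(x,y_0)+H(y_0,c)\le r+Kr\le2Kr.$$
Therefore, Lemma 4.2 applies in Step 4. The lengths $b(y)$ are nonnegative and one of them is zero, so $a(x)\ge0$ as well.

**Domination.** This is immediate from the definition of $a(x)$.

**Accuracy.** Given $x\ne y$, take the scale with $r/2<H(x,y)\le r$. Then $y$ lies in one of the suffixes for $x$, and hence in one of the intervals $I$ from Step 4. By (1), the function $H(x,\cdot)-b(\cdot)$ differs from $-\Gamma_c(x,\cdot)$ by a constant on $I$. Its oscillation on $I$ is therefore at most $\epsilon r$, so
$$a(x)+b(y)\le H(x,y)+\epsilon r\le(1+2\epsilon)H(x,y).$$
Running the algorithm with $\epsilon/2$ gives the stated accuracy.

**Size.** Fix one of the $O(\log\Phi)$ scales. A state lies in $O(\log n)$ blocks and is a target of $O(\log n)$ hubs for each. As a source, it uses $O(\log^3n)$ tracks, $O(\log n)$ blocks per track, $O(\epsilon^{-3}\log^5n)$ intervals per block, and $O(\log n)$ hubs per interval.

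**Runtime.** All hitting times and Schur complement transition probabilities can be computed by solving rational linear systems, and $\log\Phi$ is polynomial in the input length. The intervals in Step 4 can be found greedily. ∎

## 5 Computing Tracks

We start by proving Key Idea 2.1.

**Lemma 5.1.** *Every set $Y\subseteq\mathrm{Out}(x,r)$ can be ordered so that $H(y,y')\le4r$ whenever $y$ precedes $y'$.*

*Proof.* For distinct $y,y'\in Y$, the strong Markov property gives
$$\Pr_x[\tau_y<\tau_{y'}]\,H(y,y')\le H(x,y')\le r.$$
One of the two orders of visiting $y$ and $y'$ has probability at least $1/2$. Therefore, there is a tournament on $Y$ in which each arc $y\to y'$ has $H(y,y')\le2r$.

In a tournament, a vertex $y$ of maximum out-degree reaches every other vertex in at most two arcs [L53]. Indeed, a vertex not reached in this way would have arcs to $y$ and to all out-neighbors of $y$, and so would have larger out-degree. List $y$ first, delete it, and repeat. ∎

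The routine $\texttt{Tracks}$ combines this lemma with ball growing, as in [AP90], applied to in-balls.

> **Algorithm $\texttt{Tracks}(r)$.**
>
> 1. For each $y$, pick $i\in\{0,\dots,\ell\}$ with $|\mathrm{In}(y,4(i+1)r)|\le2|\mathrm{In}(y,4ir)|$. Let $k=\lfloor\log_2|\mathrm{In}(y,4ir)|\rfloor$. Call $(i,k)$ the *class* of $y$.
> 2. For each $k\in\{0,\dots,\ell\}$, form a set $S_k$ by sampling each state independently with probability $\min(1,C2^{-k}\ln n)$, for a large constant $C$.
> 3. For each $y$, with class $(i,k)$, pick any $z(y)\in S_k\cap\mathrm{In}(y,4ir)$.
> 4. Put two states in the same track if they have the same class and the same $z(\cdot)$. Order each track using Lemma 5.1.

*Proof of Lemma 4.1.*

**Well-definedness.** If no index $i$ worked in Step 1, then $|\mathrm{In}(y,4(\ell+1)r)|>2^{\ell+1}>n$, which is impossible.

By Chernoff bounds and a union bound, the following holds with high probability for every $y$, where $(i,k)$ is the class of $y$:

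- The set $\mathrm{In}(y,4ir)$, which has size at least $2^k$, meets $S_k$.
- The set $\mathrm{In}(y,4(i+1)r)$, which has size less than $2^{k+2}$, contains $O(\log n)$ states of $S_k$.

We repeat Step 2 until this is the case.

**Forward closeness.** A track whose states all picked $z$ is contained in $\mathrm{Out}(z,4\ell r)$. Lemma 5.1 gives the bound $16\ell r=Kr$.

**Overlap.** Fix $x$ and a class $(i,k)$. Let $Y$ be the set of states of that class in $\mathrm{Out}(x,r)$, and suppose that it is nonempty. Order $Y$ using Lemma 5.1 and let $y^*$ be its last state. For every $y\in Y$,
$$H(z(y),y^*)\le H(z(y),y)+H(y,y^*)\le4ir+4r.$$
All of these $z(y)$ therefore lie in $S_k\cap\mathrm{In}(y^*,4(i+1)r)$, which has size $O(\log n)$. There are $O(\log^2n)$ classes. ∎

## 6 Reordering a Block

Let $B$ and $c$ be as in Lemma 4.2, and set
$$F=3Kr,\qquad\Lambda=12K^2r/\epsilon\ge F.$$
Call $x$ *relevant* if $H(x,c)\le2Kr$, and write $f_x=\Gamma_c(x,\cdot)$. By (1), we have $0\le f_x\le F$ on $B$ for every relevant $x$.

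Call $y\in B$ *far* if $\Gamma_c(y,y)\ge\Lambda$, and *near* otherwise. The state $c$ is near. We order the two groups separately.

### 6.1 Far targets are already ordered

**Proposition 6.1.** *For each relevant $x$, the far states in their original order split into at most $6K/\epsilon+1$ intervals on which $f_x$ has oscillation at most $\epsilon r$.*

*Proof.* Suppose that $y$ is far and precedes $y'$. By (1),
$$\Gamma_c(y,y')=\Gamma_c(y,y)-H(c,y)+H(c,y')-H(y,y')\ge\Gamma_c(y,y)-2Kr.$$
Let $\eta=\epsilon r/2$. By (2),
$$f_x(y')\ge f_x(y)\Big(1-\frac{2Kr}{\Lambda}\Big)\ge f_x(y)-\frac{2KrF}{\Lambda}=f_x(y)-\eta.$$
Thus $f_x$ is never more than $\eta$ below its running maximum along the far states. For each integer $j$, the states at which the running maximum lies in $[j\eta,(j+1)\eta)$ form an interval, and $f_x$ has oscillation at most $2\eta$ on it. There are at most $F/\eta+1=6K/\epsilon+1$ nonempty intervals of this kind. ∎

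### 6.2 Bounding the change across one Schur complement step

**Lemma 6.2.** *Let $T$ be a set of near states with $c\notin T$. For $u\in T$, let $N(u)$ be the first state of $(T\cup\{c\})\setminus\{u\}$ visited by the chain started at $u$. For every relevant $x$,*
$$\sum_{u\in T}\mathbf E\big[(f_x(u)-f_x(N(u)))^2\big]\le2F\Lambda.$$

*Proof.* Write $f=f_x$ and $U=T\cup\{c\}$. Let $P_U$ be the transition matrix of the chain watched on $U$. For distinct $u,v\in U$, let $w(u,v)=\pi(u)P_U(u,v)$. By stationarity,
$$d(u):=\sum_{v\ne u}w(u,v)=\sum_{v\ne u}w(v,u).$$

Start the chain at $x$ and stop it at time $\tau_c$. Let $\mu$ be the distribution of the first state of $U$ that it visits. The watched chain makes $f(u)w(u,v)$ transitions from $u$ to $v$ in expectation. Each arrival at $v\in T$ is followed by a departure, so
$$f(v)d(v)=\mu(v)+\sum_{u\ne v}f(u)w(u,v)\qquad(v\in T).$$
Multiply by $f(v)$ and sum over $v\in T$. Using $f(c)=0$ and both expressions for $d$, we get
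$$\frac12\sum_{u\ne v\in U}w(u,v)(f(u)-f(v))^2=\sum_{v\in T}\mu(v)f(v)\le F.\tag{3}$$

Now $\Pr[N(u)=v]=w(u,v)/d(u)$. The chain started at $u$ visits $u$ an expected $\pi(u)/d(u)$ times before it reaches another state of $U$. All of these visits occur before $\tau_c$, so $1/d(u)\le\Gamma_c(u,u)\le\Lambda$. Hence $\Pr[N(u)=v]\le\Lambda w(u,v)$, and the lemma follows from (3). ∎

### 6.3 Building a shallow spanning tree on the near targets

Small changes could accumulate along a long path of Schur complement steps. We avoid this by keeping the tree shallow.

> **Algorithm $\texttt{ShallowTree}$.** Let $T_0$ be the set of near states other than $c$, and let $D=\lceil40\ln n\rceil$. For $i=0,\dots,D-1$:
>
> 1. Independently for each $u\in T_i$, sample $N_i(u)$ as in Lemma 6.2 with $T=T_i$, and flip a fair coin. Give $c$ heads.
> 2. If $u$ has tails and $N_i(u)$ has heads, make $N_i(u)$ the parent of $u$.
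> 3. Let $T_{i+1}$ be the set of states in $T_i$ that did not receive a parent.

**Proposition 6.3.** *With probability at least $1/2$, the output is a spanning tree of the near states, rooted at $c$, with the following properties:*

- *(Depth) Its depth is at most $D$.*
- *(Energy) For every relevant $x$, the sum $Q_x$ of $(f_x(u)-f_x(v))^2$ over tree edges $\{u,v\}$ is $O(F\Lambda\log n)$.*

*Proof.*

**Depth.** Each state of $T_i$ receives a parent with probability at least $1/4$. Therefore, $T_D$ is empty except with probability $n(3/4)^D\le n^{-10}$. A parent assigned in round $i$ belongs to $T_{i+1}\cup\{c\}$, which bounds the depth.

**Energy.** Fix a relevant $x$, and let $Y_{i,u}=(f_x(u)-f_x(N_i(u)))^2/F^2\in[0,1]$. Conditioned on the earlier rounds, the variables of round $i$ are independent. By Lemma 6.2, their means sum to at most $2\Lambda/F$. Since $\mathbf E[e^Y]\le e^{2\mathbf E[Y]}$ for any random variable $Y\in[0,1]$,
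$$\mathbf E\Big[\exp\Big(\sum_{i,u}Y_{i,u}\Big)\Big]\le\exp(4D\Lambda/F).$$
We have $Q_x\le F^2\sum_{i,u}Y_{i,u}$. By Markov's inequality, $Q_x\le4DF\Lambda+10F^2\ln n$ except with probability $n^{-10}$. Take a union bound over $x$ and recall that $F\le\Lambda$. ∎

### 6.4 Combining the two orders

*Proof of Lemma 4.2.* The routine $\texttt{Reorder}$ runs $\texttt{ShallowTree}$ until the guarantees of Proposition 6.3 hold. It then lists the near states in a preorder of the tree, followed by the far states in their original order. By Proposition 6.1, it remains to handle the near states.

Fix a relevant $x$. Greedily cut the preorder into maximal intervals $I_1,\dots,I_J$ on which $f_x$ has oscillation at most $\epsilon r$. By maximality, for each $j\le\lfloor J/2\rfloor$ there are $u_j,v_j\in I_{2j-1}\cup I_{2j}$ with $|f_x(u_j)-f_x(v_j)|>\epsilon r$. The tree path between them has at most $2D$ edges. By Cauchy–Schwarz,
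$$\epsilon^2r^2\le2D\sum_{\{u,v\}\text{ on this path}}(f_x(u)-f_x(v))^2.$$

An edge lies on this path exactly when the subtree below it contains exactly one of $u_j$ and $v_j$. That subtree is an interval of the preorder, so one of its two boundaries must then fall between $u_j$ and $v_j$. The windows $I_{2j-1}\cup I_{2j}$ are disjoint, so each edge lies on at most two of the paths. Summing over $j$ gives
$$\lfloor J/2\rfloor\le\frac{4DQ_x}{\epsilon^2r^2}=O\Big(\frac{F\Lambda\log^2n}{\epsilon^2r^2}\Big)=O(\epsilon^{-3}\log^5n).\qquad∎$$

## 7 Building Hubs for Commute Times in Near-Linear Time

We now prove Theorem 1.5. The construction above uses a different Green's function for each block, which is too expensive. Here, a few Green's functions serve the whole graph. Assume that $\epsilon\le1/10$. In this section, $\tilde O$ hides powers of $\log(n\beta/\epsilon)$.

### 7.1 Resolvent preliminaries

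Let $w$ denote the arc weights, and define the Laplacian by $(Lf)(u)=\sum_vw(u,v)(f(u)-f(v))$. Since the graph is Eulerian, $L^T$ is the Laplacian of the reversed graph. Let $R(x,y)$ be the commute time divided by the total weight, and let $\chi_{xy}=e_x-e_y$.

Consider the continuous-time walk with jump rates $w$. By (1), $R(x,y)$ is the expected time that this walk, started at $x$, spends at $x$ before hitting $y$. Up to an additive constant, $L^+\chi_{xy}$ lists this expected time for every starting vertex. Hence $R(x,y)=\chi_{xy}^TL^+\chi_{xy}$, and $L^+\chi_{xy}$ has oscillation $R(x,y)$. By reversal, so does $(L^+)^T\chi_{xy}$.

For $t>0$, let $M=(L+tI)^{-1}$. The entry $M(x,y)$ is the expected time spent at $y$ by the walk started at $x$ and killed at rate $t$. The rows and columns of $tM$ are probability vectors. The strong Markov property, applied in the graph and in its reversal, shows that
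$$M(x,y)\le\min(M(x,x),M(y,y)).$$
The killed walk from $x$ spends expected time $M(x,x)-M(x,y)M(y,x)/M(y,y)$ at $x$ before hitting $y$. This is at most $R(x,y)$, so
$$M(x,x)\le\min(M(x,y),M(y,x))+R(x,y).\tag{4}$$

Define
$$\Delta(x,y)=R(x,y)-\chi_{xy}^TM\chi_{xy},\qquad\delta(u,v)=t\|M^T\chi_{uv}\|_1+t\|M\chi_{uv}\|_1.$$
Expanding the first definition gives
$$R(x,y)=M(x,x)+M(y,y)+\Delta(x,y)-M(x,y)-M(y,x).\tag{5}$$
In particular, $\Delta(x,y)\le R(x,y)\le\Delta(x,y)+M(x,x)+M(y,y)$.

**Solvers and sketches.** Eulerian Laplacian systems can be solved to inverse polynomial accuracy in $\tilde O(m)$ time, with high probability and with unit-cost arithmetic [CKKPPRS18, Corollary 1.2]. This covers $L+tI$ and its transpose: add one vertex joined to all others by arcs of weight $t$ in both directions. We also use three linear sketches, each of which succeeds with high probability:

- $O(\gamma^{-2}\log n)$ measurements give the squared $\ell_2$ norm of a vector within a factor of $1\pm\gamma$ (Johnson–Lindenstrauss).
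- $O(\log n)$ measurements give its $\ell_1$ norm within a factor of $1\pm0.1$ [I06].
- For a nonnegative vector with $\ell_1$ norm at most $U$, $\tilde O(U/\lambda)$ measurements and decoding time give a list that includes all coordinates at least $\lambda$ and none below $\lambda/2$ [CM05].

One solve evaluates a measurement on all rows of $M$, or on all columns. The decoders take norms, medians and minima, so they tolerate the solver's additive error.

Let $L_s=(L+L^T)/2$, which is an undirected Laplacian. Then $v^TMv=(Mv)^T(L_s+tI)(Mv)$ and $R(x,y)=(L^+\chi_{xy})^TL_s(L^+\chi_{xy})$. These are squared Euclidean norms. As in [SS08, CKPPSV16], the first sketch therefore estimates $M(v,v)$, $\chi_{xy}^TM\chi_{xy}$ and $R(x,y)$. We use $\gamma=\epsilon/100$.

### 7.2 Finding a common landmark

There are $O(\log(n\beta))$ dyadic scales of $R$. We handle each one separately, rescaling the weights so that the pairs of interest have $1/2<R(x,y)\le1$.

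Let $t_i=(1+\epsilon/6)^i/(2n)$. Let $N$ be the first index with $t_N\ge8/\epsilon$, so that $N=O(\epsilon^{-1}\log(n/\epsilon))$. Set $\lambda=1/(6N)$.

**Lemma 7.1.** *Suppose that $R(x,y)\le1$. For some $t\in\{t_0,\dots,t_{N-1}\}$, possibly after swapping $x$ and $y$, both of the following hold:*

- *(Decoupling) $M(x,y)+M(y,x)\le\epsilon$, and $M(x,x),M(y,y)\le2$.*
- *(Landmarks) At least $\lambda/(2t)$ vertices $z$ have $M(x,z)\ge\lambda$ and $M(z,y)\ge\lambda$.*

*Proof.* Let $M_i$ be the matrix for $t_i$, and let $s_i=M_i(x,y)+M_i(y,x)$. The identity $M_i-M_{i+1}=(t_{i+1}-t_i)M_iM_{i+1}$ shows that entries decrease with $i$. Together with (4), it also shows that
$$s_i-s_{i+1}\le\frac\epsilon6\,t_i\big(M_i^2(x,y)+M_i^2(y,x)\big)\le\frac\epsilon6\big(M_i(y,y)+M_i(x,x)\big)\le\frac\epsilon6(s_i+2).$$
We have $M_0(x,x)\ge1/(nt_0)=2$, so $s_0\ge2$ by (4). Also, $s_N\le2/t_N\le\epsilon/4$.

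By the last bound in the display, the first $s_i$ that is at most $\epsilon$ exceeds $\epsilon/2$. Therefore, some $i<N$ has $s_i\le\epsilon$ and $s_i-s_{i+1}\ge\epsilon/(4N)$. Take $t=t_i$. Decoupling then follows from (4).

By the first bound in the display, after possibly swapping $x$ and $y$,
$$\sum_ztM(x,z)M(z,y)\ge\frac3{4N}\ge4\lambda.$$
Terms with $M(x,z)<\lambda$ contribute at most $\lambda$ in total, and so do terms with $M(z,y)<\lambda$. Each remaining term is at most $4t$, so there are at least $\lambda/(2t)$ of them. ∎

### 7.3 Each landmark sees few types of vertices

By (5), once a pair is decoupled, it suffices to approximate $\Delta$. This quantity varies slowly with respect to $\delta$.

**Lemma 7.2.** *If $\delta(x,u)\le\epsilon$ and $\delta(y,v)\le\epsilon$, then*
$$|\Delta(x,y)-\Delta(u,v)|\le\epsilon\max(R(x,y),R(u,v)).$$

*Proof.* Both $LL^+$ and $L^+L$ are the orthogonal projection onto $\mathbf 1^\perp$, so $L^+$ commutes with $M$. On $\mathbf 1^\perp$ we have $L^+-M=tML^+$. Writing $\chi=\chi_{xy}$ and $\chi'=\chi_{uv}$,
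$$\Delta(x,y)-\Delta(u,v)=\big\langle tM^T(\chi-\chi'),L^+\chi\big\rangle+\big\langle(L^+)^T\chi',tM(\chi-\chi')\big\rangle.$$
The vectors $tM^T(\chi-\chi')$ and $tM(\chi-\chi')$ each sum to zero, and their $\ell_1$ norms add up to at most $2\epsilon$. They are paired with vectors of oscillation $R(x,y)$ and $R(u,v)$. Each inner product is at most half of the $\ell_1$ norm times the oscillation in absolute value. ∎

The next lemma is in the spirit of the bound in [Sch18, Section 5] on Schur complement edges between well-separated clusters.

**Lemma 7.3.** *Let $T$ be a set of vertices $v$ with $M(v,v)\le4$ and $M(v,z)+M(z,v)\ge\lambda/2$, for a common vertex $z$. If $\delta(u,v)\ge\epsilon/2$ for all distinct $u,v\in T$, then $|T|=O(\lambda^{-2}\epsilon^{-2})$.*

*Proof.* By splitting $T$ in two and reversing the graph for one part, we may assume that $M(z,v)\ge\lambda/4$ for all $v\in T$.

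Let $A=M[T,T]^{-1}$, which is the Schur complement of $L+tI$ onto $T$. Its off-diagonal entries $-a_{uv}$ are nonpositive. Its row sums $k_u$ and its column sums are nonnegative. Let $\kappa=\sum_uk_u$, which is also the total of the column sums.

**Capacity.** The function $\sum_{v\in T}M(\cdot,v)k_v$ equals $1$ on $T$, and its image under $L+tI$ vanishes off $T$. By the maximum principle, it is at most $1$ at $z$. Therefore, $\kappa\le4/\lambda$.

**Row distances.** For $p\in T$, let $h_p=\sum_{v\in T}A(p,v)M(v,\cdot)$. On $T$, this is the indicator of $p$. Off $T$, its image under $L^T+tI$ vanishes. Hence $h_p\ge0$ and $t\|h_p\|_1=k_p$. For $u\in T$ we have $M(u,\cdot)=\sum_{p\in T}M(u,p)h_p$. By Cauchy–Schwarz, for $u,v\in T$,
$$\big(t\|M^T\chi_{uv}\|_1\big)^2\le\kappa\sum_{p\in T}k_p\,(M(u,p)-M(v,p))^2.$$

**Energy.** Let $f$ be the restriction of $M(\cdot,p)$ to $T$. Since $A$ has nonnegative row and column sums,
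$$\frac12\sum_{u\ne v}a_{uv}(f(u)-f(v))^2\le f^TAf=M(p,p)\le4.$$
The last two displays give $\sum_{u\ne v}a_{uv}(t\|M^T\chi_{uv}\|_1)^2\le8\kappa^2$. Transposing gives the same bound for columns, so $\sum_{u\ne v}a_{uv}\delta(u,v)^2\le32\kappa^2$. By the separation assumption, $\sum_{u\ne v}a_{uv}\le128\kappa^2/\epsilon^2$.

**Counting.** The $(v,v)$ entry of $A\,M[T,T]=I$ shows that $A(v,v)\ge1/M(v,v)\ge1/4$. Thus
$$|T|/4\le\operatorname{tr}A=\kappa+\sum_{u\ne v}a_{uv}=O(\lambda^{-2}\epsilon^{-2}).\qquad∎$$

### 7.4 Assembling the hubs

Hats denote sketched estimates.

> **Algorithm $\texttt{CommuteHubs}$ (one scale).** For each $t\in\{t_0,\dots,t_{N-1}\}$:
>
> 1. Make each vertex a landmark independently with probability $\min(1,Ct\lambda^{-1}\ln n)$, for a large constant $C$.
> 2. For each $v$ with $\hat M(v,v)\le3$, compute a list that includes all landmarks $z$ with $M(v,z)+M(z,v)\ge\lambda$, and none for which this sum is below $\lambda/2$.
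> 3. For each landmark $z$, scan the vertices that list it. Assign each vertex to an existing center of $z$ that passes a closeness test. If there is none, make the vertex a new center, assigned to itself. The test uses the $\ell_1$ sketch. It accepts if $\delta\le\epsilon/2$ and rejects if $\delta>\epsilon$.
> 4. For each ordered pair $(u,v)$ of centers of the same landmark with $\hat R(u,v)\le20$, including $u=v$, create a hub. Its sources are the vertices assigned to $u$, and its targets are those assigned to $v$. Set
> $$a(x)=\hat M(x,x)+\hat\Delta(u,v)+36\epsilon,\qquad b(y)=\hat M(y,y).$$

*Proof of Theorem 1.5.* Assume that all solves and sketches succeed. Every vertex used in Steps 3 and 4 has $M(v,v)\le4$. Every hub has $R(u,v)\le21$. Consequently, each of the three estimates in $a(x)+b(y)$ has additive error at most $\epsilon$.

**Domination.** Let $x$ be a source and $y$ a target of the hub for $(u,v)$. By (5) and Lemma 7.2,
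$$R(x,y)\le8+\Delta(x,y)\le29+\epsilon\max(R(x,y),21),$$
so $R(x,y)\le33$. Applying Lemma 7.2 again gives $|\Delta(x,y)-\Delta(u,v)|\le33\epsilon$. Therefore,
$$0\le a(x)+b(y)-\big(M(x,x)+M(y,y)+\Delta(x,y)\big)\le72\epsilon.\tag{6}$$
By (5), $a(x)+b(y)\ge R(x,y)$. In particular, $\min a+\min b\ge0$, so moving a constant between $a$ and $b$ makes both nonnegative.

**Accuracy.** Suppose that $1/2<R(x,y)\le1$, and take $t$ from Lemma 7.1. With high probability, one of the vertices $z$ from that lemma is a landmark, in which case both $x$ and $y$ list it. Let $u$ and $v$ be their centers. By (5) and Lemma 7.2,
$$R(u,v)\le9+\epsilon\max(1,R(u,v)),$$
so $R(u,v)\le10$. The hubs for $(u,v)$ and $(v,u)$ are therefore created. By (5), (6) and decoupling,
$$a(x)+b(y)\le R(x,y)+73\epsilon\le(1+146\epsilon)R(x,y).$$
Run the algorithm with $\epsilon/146$, undo the rescaling, and combine the hubs from all scales.

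**Size and runtime.** Fix $t$ and a vertex $v$ with $M(v,v)\le4$. The sum of $M(v,z)+M(z,v)$ over landmarks $z$ has independent terms bounded by $8$, and its mean is $O(\lambda^{-1}\log n)$. It is therefore $O(\lambda^{-1}\log n)$ with high probability. Step 2 thus needs $\tilde O(\lambda^{-2})$ solves and produces lists of length $O(\lambda^{-2}\log n)$.

By Lemma 7.3, each landmark has $O(\lambda^{-2}\epsilon^{-2})$ centers. For each $t$, each vertex therefore takes part in $\tilde O(\lambda^{-4}\epsilon^{-2})$ hubs, and Step 3 makes that many tests per vertex. The norm sketches need $\tilde O(\epsilon^{-2})$ solves. Summing over the $N$ values of $t$ and the $O(\log(n\beta))$ scales proves the theorem. ∎

## A Deferred proofs for Section 1

*Proof of Corollary 1.3.* Take the hub system from Theorem 1.2. Let $q$ bound the total number of appearances of a state as a source or a target.

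**Emulator.** Add a vertex for each hub $h$, an arc $x\to h$ of length $a_h(x)$ for each source $x$, and an arc $h\to y$ of length $b_h(y)$ for each target $y$. By domination and the triangle inequality, no path from $x$ to $y$ is shorter than $H(x,y)$. Accuracy gives the upper bound.

**Tree cover.** Attach all hubs to a new root. Each state independently picks one of its appearances uniformly at random and becomes a leaf of that hub. If $x$ picked an appearance as a source, give $x\to h$ length $a_h(x)$. If $y$ picked an appearance as a target, give $h\to y$ length $b_h(y)$. Give every other directed edge length $\Phi$.

Distances in this tree dominate $H$. Each ordered pair of distinct states picks its accurate hub, in the correct roles, with probability at least $q^{-2}$. Hence $O(q^2\log n)$ independent trees serve all pairs with high probability.

**Labels.** The label of a state lists its name, hubs and lengths. At scale $r$, all lengths are at most $2Kr$. Rounding them up to multiples of $\epsilon r$ preserves domination and changes the accuracy to $1+O(\epsilon)$. Each entry then takes $O(\log(\epsilon^{-1}n\log(2\Phi)))$ bits.

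**Nearest neighbors.** For each hub, keep its targets in $S$ in a heap keyed by $b_h$, and its sources in $S$ in a heap keyed by $a_h$. An update or query touches at most $q$ heaps. If the query $x$ is in $S$, return $x$. ∎

*Proof of Proposition 1.4.* The states are $y_1,\dots,y_k$, a reset state $o=y_{k+1}$, and $x_1,\dots,x_{n-k-1}$. Choose arbitrary bits $\sigma_{a,i}$ for $a\le n-k-1$ and $i\le k$. Let $s_a(i)=100^{\sigma_{a,i}-2i}$, which decreases in $i$, and let $T=k\cdot100^{2k}$. The transitions are as follows:

- From $y_i$ with $i\le k$, move to $y_{i+1}$.
- From $x_a$, move to $y_J$, where $J\in\{1,\dots,k+1\}$ and $\Pr[J>i]=s_a(i)$ for $1\le i\le k$.
- From $o$, move to a uniformly random $x_a$ with probability $1/T$, and otherwise stay.

This chain is irreducible and its hitting times are $O(nT)$, so $\log\Phi=O(k)$.

From $x_a$, the chain reaches $y_i$ or $o$ within $k+1$ steps. It misses $y_i$ with probability $s_a(i)\le1/100$. Hence $T\le H(o,y_i)\le2T$. Since $s_a(i)T\ge k$,
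$$s_a(i)T\le H(x_a,y_i)\le k+1+2s_a(i)T\le4s_a(i)T.$$
The two possible values of $s_a(i)$ differ by a factor of $100$. A 2-approximation to every hitting time therefore determines all $k(n-k-1)$ bits. ∎
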